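# A Dimension-Free Scaling Algorithm for Nonseparable Fixed Point Problems with a Row-Sum Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the equation $x=\Pi_K(T(x))$. Here $\Pi_K$ is the projection onto a cube of side $U$ in $\mathbb R^n$, possibly intersected with order constraints. The map $T$ is a black box, and the coordinatewise Lipschitz constants of each component $T_j$ sum to at most $\gamma<1$. Ahuja and Orlin showed that, for separable costs on a chain, all $n$ variables can be bisected at once. We obtain such a bisection without separability, using a number of evaluations per component that depends on neither $n$ nor $\gamma$.

If each $T_j$ is monotone in each variable, and the directions and Lipschitz constants are known, then $\lceil\log_2(U/2\epsilon)\rceil$ evaluations of $T$ locate every coordinate of the solution to within $\epsilon$. If each $T_j$ depends on at most $D$ known variables, we need neither monotonicity nor the individual constants: $O(\sqrt D\log(U/\epsilon))$ rounds suffice, each with $O(D^2)$ evaluations per component. For $D$ large and $\gamma$ close to 1, this number of rounds is optimal up to a factor $O(\sqrt{\log Q})$ among algorithms that query $Q$ points. When there are no order constraints, the algorithms run in expected time nearly linear in the number of dependencies (times a polynomial in $D$ for the second), and polylogarithmic in $1/(1-\gamma)$.

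## 1. INTRODUCTION

Let $N=\{1,\dots,n\}$, let $A\subseteq N\times N$, and let $T$ be a map that we can only evaluate. We wish to find $x\in K$ such that

$$\sum_{j\in N}(x_j-T_j(x))(y_j-x_j)\ge 0\quad\text{for all }y\in K, \tag{1a}$$

where

$$K=\{x:\ l\le x_j\le u\text{ for }j\in N,\ \ x_i\le x_j\text{ for }(i,j)\in A\}. \tag{1b}$$

Equivalently, $x$ is the Euclidean projection of $T(x)$ onto $K$. Put $U=u-l$. Throughout, we assume that there are numbers $w_{jk}\ge0$ with

$$|T_j(x)-T_j(y)|\le\sum_k w_{jk}|x_k-y_k|,\qquad \sum_k w_{jk}\le\gamma<1\qquad(j\in N). \tag{2}$$

Let $H=1/(1-\gamma)$.

If $T$ is a gradient step for a convex function $\Phi$, then (1) asks for the minimum of $\Phi$ over $K$. A separable $\Phi$ on a chain gives the generalized isotonic regression problem. Ahuja and Orlin [2001] solved its integer version with $O(\log U)$ evaluations of each cost function, which is the cost of $n$ unrelated binary searches. Hochbaum and Queyranne [2003] treated separable costs on any partial order. We ask whether bisection remains this cheap when the unknown functions themselves couple the variables.

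Condition (2) is a classical test for the convergence of successive approximation (Ortega and Rheinboldt [1970], Bertsekas and Tsitsiklis [1989]). Conditions of this type give uniqueness of Nash equilibria (Gabay and Moulin [1980]) and convergence of belief propagation (Mooij and Kappen [2007]). As an illustration, suppose that firm $j$ answers a vector of prices $x$ with its best price $T_j(x)$. Replaying the best responses finds the equilibrium to within $\epsilon$ in about $H\ln(U/\epsilon)$ rounds, which is slow when firms nearly match each other's price changes. We would like to find it by asking each firm only a few hypothetical questions.

The known ways of removing the factor $H$ pay for the dimension instead. For contractions in the maximum norm, Shellman and Sikorski [2002] gave a bisection method in two dimensions. Chen, Li, and Yannakakis [2024] used a number of evaluations polynomial in $n$, and Soleymani and Farina [2026] obtained quasipolynomial time. The bound of Batziou et al. [2025] for monotone contractions is exponential in $n$. Cutting-plane methods for Euclidean contractions (Huang, Khachiyan, and Sikorski [1999]) have evaluation bounds at least linear in $n$. We know of no earlier bound under (2) that is independent of both $n$ and $\gamma$.

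We obtain such bounds in three cases. We say that *the signs are known* if each $T_j$ is monotone in each variable, in a known direction. In Cases II and III, each $T_j$ depends on at most $D$ known variables.

| Case | Further assumptions | Rounds | Evaluations of each $T_j$ per round |
|---|---|---|---|
| I | signs and $w_{jk}$ known | $\lceil\log_2(U/2\epsilon)\rceil$ | $1$ |
| II | signs known | $\lceil3\ln(U/2\epsilon)\rceil$ | at most $D+1$ |
| III | none | $\lceil14\sqrt D\ln(U/2\epsilon)\rceil$ | at most $4D^2$ |

Thus in Case I, $n$ coupled variables need no more evaluations of $T$ than ordinary bisection uses for one variable. Section 3 proves these bounds for every set $A$. Section 4 gives nearly linear running times when $A=\emptyset$. Section 5 shows that the factor $\sqrt D$ is essentially unavoidable, and Section 6 returns to convex minimization on a chain.

The results have three limits. The solutions are accurate to within $\epsilon$, not exact. For general $A$ we bound evaluations but not running time. Finally, (2) is stronger than contraction in the maximum norm. For example, $\max(x_1,x_2)$ has constants summing to 2, so general stochastic games are not covered.

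The outer loop follows the scaling methods of Hochbaum and Shanthikumar [1990] and Ahuja and Orlin [2001]. Enclosing a root by means of Lipschitz matrices is also the basis of interval Newton methods (Neumaier [1990]). The new ingredient is an affine model of $T$ whose error is not amplified by $H$.

## 2. PRELIMINARIES

Unmarked norms are maximum norms, or the induced matrix norm. We may assume that $\gamma\ge1/2$ and $0<\epsilon<U/2$.

**Assumptions:**

**Assumption 1.** *The number $\gamma$ is known, and each $T_j$ can be evaluated at any point of the cube $[l,u]^n$.*

We extend $T$ to $\mathbb R^n$ by clipping its arguments to $[l,u]$. This preserves (2) and any monotonicity. A *round* is a batch of evaluations, all chosen before any of their values is seen. Running times exclude the evaluations, and count arithmetic operations and elementary functions at unit cost.

**Subproblems:**

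For $z\in K$ and $\Delta>0$, let $K(z,\Delta)=\{y\in K:\|y-z\|\le\Delta\}$. For a continuous map $L$, the *subproblem* $(L,z,\Delta)$ is problem (1) with $L$ in place of $T$ and $K(z,\Delta)$ in place of $K$. Both problems have solutions by Brouwer's theorem.

**Lemma 1.** *Let $x$ solve (1), let $\|x-z\|\le r$, and let $y$ solve the subproblem $(L,z,\Delta)$. If $E=\|x-y\|$ exceeds $\max\{0,r-\Delta\}$, then $\|T(x)-L(y)\|\ge E$.*

**Proof:** Suppose that $S=\{j:x_j-y_j=E\}$ is nonempty. The case in which the norm is attained only with the opposite sign is symmetric.

We can lower $x$ slightly on $S$ and remain in $K$. Indeed, $x_j>y_j\ge l$ on $S$. If $(i,j)\in A$ with $j\in S$ and $i\notin S$, then $x_i<y_i+E\le y_j+E=x_j$.

We can also raise $y$ slightly on $S$ and remain in $K(z,\Delta)$. On $S$ we have $y_j<x_j\le u$ and $y_j=x_j-E<z_j+\Delta$. If $(i,j)\in A$ with $i\in S$ and $j\notin S$, then $y_j>x_j-E\ge x_i-E=y_i$.

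The two instances of (1a) now give

$$\sum_{j\in S}(x_j-T_j(x))\le0\le\sum_{j\in S}(y_j-L_j(y)).$$

Hence $\sum_{j\in S}(T_j(x)-L_j(y))\ge|S|E$. ■

Taking $L=T$, $z=x$, $r=0$, and $\Delta=U$ shows that (1) has only one solution. We call it $x^*$.

**Models:**

Let $0<\Delta\le r/2$. An affine map $L(y)=b+Vy$ with $\|V\|\le\gamma$ is a *$(z,r,\Delta)$-model* if

$$\|T(x)-L(y)\|<\|x-y\|\quad\text{whenever }\|y-z\|\le\Delta\text{ and }\|x-y\|\ge r-\Delta. \tag{3}$$

A model may differ from $T$ by a constant multiple of $r$. The usual perturbation estimate would then bound the error in the solution only by $O(Hr)$. Condition (3) gives much more, as Lemma 1 shows at once.

**Lemma 2.** *Let $z\in K$, let $\|x^*-z\|\le r$, and let $L$ be a $(z,r,\Delta)$-model. Then every solution $y$ of the subproblem $(L,z,\Delta)$ satisfies $\|x^*-y\|\le r-\Delta$.*

## 3. THE SCALING ALGORITHM

The algorithm keeps a point $z\in K$ and a radius $r$ with $\|x^*-z\|\le r$. Each phase spends one round of evaluations on a model. It then solves the subproblem, which needs no evaluations. Figure 1 gives an exact and an inexact version. By Lemma 2, both preserve the invariant.

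```
algorithm scaling;
begin
  z_j := (l + u)/2 for all j;  r := U/2;
  while r > ε do
  begin
    construct Δ and a (z, r, Δ)-model L;
    let y denote a solution of the subproblem (L, z, Δ);
    exact version:    z := y;  r := r − Δ;
    inexact version:  z := a point of K within Δ/2 of y;  r := r − Δ/2;
  end;
  return z;
end;
```

**Figure 1. The scaling algorithm.**

It remains to construct the models, one component at a time. In the next three proofs we fix $j$ and write $w_k=w_{jk}$. We take $x$ and $y$ as in (3), and put $E=\|x-y\|$ and $c=y-z$. When the signs are known, $\sigma_k=1$ if $T_j$ is nondecreasing in $x_k$, and $\sigma_k=-1$ if it is nonincreasing.

**Lemma 3.** *In Case I, the map with components $L_j(y)=T_j(z)+\sum_k\sigma_kw_k(y_k-z_k)$ is a model with $\Delta=r/2$.*

**Proof:** By monotonicity, $T_j(x)\le T_j(y+E\sigma)$. Since $|c_k|\le\Delta\le E$, the $k$-th coordinates of $y+E\sigma$ and $z$ are at distance $E+\sigma_kc_k$. Therefore

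$$T_j(x)\le T_j(z)+\sum_kw_k(E+\sigma_kc_k)\le L_j(y)+\gamma E.$$

The corner $y-E\sigma$ gives $T_j(x)\ge L_j(y)-\gamma E$ in the same way. ■

**Lemma 4.** *In Case II, one round with at most $D+1$ evaluations of each $T_j$ yields a model with $\Delta=r/3$.*

**Proof:** Move from $z-\Delta\sigma$ to $z+\Delta\sigma$, changing the variables of $T_j$ one at a time, and evaluate $T_j$ along the way. Write the increase due to variable $k$ as $2\Delta v_k$, so that $0\le v_k\le w_k$. Let $\bar f$ be the mean of the first and last values, and put $L_j(y)=\bar f+\sum_k\sigma_kv_kc_k$.

We have $T_j(z+\Delta\sigma)=\bar f+\Delta\sum_kv_k$ and $E\ge2\Delta$. Hence

$$\begin{aligned}T_j(x)\le T_j(y+E\sigma)&\le T_j(z+\Delta\sigma)+\sum_kw_k(E+\sigma_kc_k-\Delta)\\&=L_j(y)+E\sum_kw_k+\sum_k(w_k-v_k)(\sigma_kc_k-\Delta)\\&\le L_j(y)+\gamma E.\end{aligned}$$

The opposite corners give the lower bound. ■

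Without monotonicity, no single corner bounds $T_j(x)$. Instead we fit the model on a set of corners, and show that one of them is suitable for each $x$.

Let $\mathcal Q$ be a list of at most $4D^2$ vectors in $\{-1,1\}^D$ whose coordinates are unbiased and 4-wise independent under the uniform distribution on the list. The BCH construction provides one (Alon, Babai, and Itai [1986]). Write $\operatorname{avg}$ for the mean over $q\in\mathcal Q$. For $X=p\cdot q$ we have $\operatorname{avg}X^2=\|p\|_2^2$ and $\operatorname{avg}X^4\le3\|p\|_2^4$. Hölder's inequality gives $\operatorname{avg}X^2\le(\operatorname{avg}|X|)^{2/3}(\operatorname{avg}X^4)^{1/3}$, and therefore

$$\operatorname{avg}|p\cdot q|\ge\frac{\|p\|_2}{\sqrt3}\ge\frac{\|p\|_1}{\sqrt{3D}}. \tag{4}$$

**Lemma 5.** *In Case III, one round with at most $4D^2$ evaluations of each $T_j$ yields a model with $\Delta=r/(14\sqrt D)$. It can be computed in time $n\cdot\operatorname{poly}(D,\log H)$.*

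**Proof:** We restrict all vectors to the variables of $T_j$. Let $h=r/2$, evaluate $f(q)=T_j(z+hq)$ for all $q\in\mathcal Q$, and let $\bar f=\operatorname{avg}f$. For a slope vector $p$, define

$$e_p(q)=f(q)-\bar f-h\,p\cdot q,\qquad \Psi(p)=\operatorname{avg}|e_p|.$$

Choose $v$ with $\|v\|_1\le\gamma$ that minimizes $\Psi$ over this ball to within $(1-\gamma)r$. The function $\Psi$ is convex and $h$-Lipschitz in the 1-norm, so the ellipsoid method finds $v$ in time $\operatorname{poly}(D,\log H)$. Put $L_j(y)=\bar f+v\cdot c$.

We first show that a slope far from $v$ leaves large residuals of both signs. If $\|p\|_1\le\gamma$, then (4) gives

$$\frac{h\|p-v\|_1}{\sqrt{3D}}\le\Psi(p)+\Psi(v)\le2\Psi(p)+(1-\gamma)r.$$

The residual $e_p$ has mean zero, so its positive and negative parts both have mean $\Psi(p)/2$. Since $\Delta\le h/(4\sqrt{3D})$, it follows that

$$\min\Big\{\max_q e_p(q),\ -\min_q e_p(q)\Big\}\ \ge\ \Delta\|p-v\|_1-\frac{(1-\gamma)r}{4}. \tag{5}$$

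Now write $x_k-y_k=s_kE$, where $|s_k|\le1$, and put $p_k=s_kw_k$. Then $\|p\|_1\le\gamma$. For $|s|\le1$ and $|b|\le E$ we have

$$|sE+b|\le E+sb,$$

because $(1-s)(E-b)\ge0$ and $(1+s)(E+b)\ge0$. We apply this with $b=c_k-hq_k$, which is allowed because $\Delta+h\le r-\Delta\le E$. Together with (2), it gives

$$|T_j(x)-f(q)|\le\gamma E+p\cdot(c-hq)\quad\text{for every }q\in\mathcal Q.$$

Equivalently,

$$\bar f-p\cdot c+e_{-p}(q)-\gamma E\ \le\ T_j(x)\ \le\ \bar f+p\cdot c+e_p(q)+\gamma E.$$

On the right, choose $q$ to minimize $e_p$, and use (5) together with $p\cdot c\le v\cdot c+\Delta\|p-v\|_1$. On the left, choose $q$ to maximize $e_{-p}$, and use (5) for $-p$ together with $-p\cdot c\ge v\cdot c-\Delta\|{-p}-v\|_1$. We obtain

$$|T_j(x)-L_j(y)|\le\gamma E+(1-\gamma)r/4<E.\qquad■$$

In the exact version, a phase multiplies $r$ by $1/2$, $2/3$, or $1-1/(14\sqrt D)$ in the three cases. This proves our main result.

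**Theorem 1.** *Suppose that (2) and Assumption 1 hold, and let $A$ be arbitrary. The exact scaling algorithm returns $z\in K$ with $\|z-x^*\|\le\epsilon$. It uses at most:*

*(a) $\lceil\log_2(U/2\epsilon)\rceil$ evaluations of $T$, if the signs and the $w_{jk}$ are known;*

*(b) $\lceil3\ln(U/2\epsilon)\rceil$ rounds of $D+1$ evaluations per component, if the signs are known and each $T_j$ depends on at most $D$ known variables;*

*(c) $\lceil14\sqrt D\ln(U/2\epsilon)\rceil$ rounds of $4D^2$ evaluations per component, if each $T_j$ depends on at most $D$ known variables.*

*The inexact version needs at most a constant factor more rounds.*

## 4. A NEARLY LINEAR TIME IMPLEMENTATION

In this section $A=\emptyset$. The subproblem is then a linear complementarity problem with two-sided bounds, and the inexact version needs it solved only to constant relative accuracy.

Chen, Peng, and Wang [2021] solved the one-sided problem for graph Laplacians in nearly linear time. Vladu [2025] treated symmetric M-matrices with about $n^{1/3}$ linear systems. Our matrices may be nonsymmetric and have entries of either sign, so we give a self-contained solver. It smooths by convolution, as in Chen and Mangasarian [1996]. It controls Newton steps through multiplicative stability of derivatives, as in Bach [2010] and Cohen et al. [2017].

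Substitute $y=z+\Delta\xi$. The subproblem becomes

$$\xi_j=\varphi_j((V\xi)_j)\qquad(j\in N), \tag{6}$$

where $\varphi_j(s)$ is $s$ plus a constant, clipped to a subinterval of $[-1,1]$. Since $\|V\xi\|\le1$ at the solution, we may also clip $s$ to $[-1,1]$ first. Then $|\varphi_j|\le1$, and $\varphi_j'$ is the indicator of a possibly empty subinterval of $[-1,1]$. Let $\xi^*$ be the unique solution of (6). We need a point within $1/2$ of it.

Let $Z$ have density $e^{-|s|}/2$. For $t\ge1$, define

$$\varphi_{j,t}(s)=\mathbb E\,\varphi_j(s+Z/t),\qquad a_{j,t}(s)=1-\varphi_{j,t}'(s).$$

Each $\varphi_j$ is a constant plus half a difference of two absolute values. Hence both functions can be computed in constant time from the identity

$$\mathbb E\,|s+Z/t|=|s|+e^{-t|s|}/t. \tag{7}$$

**Lemma 6.** *Omitting the index $j$, we have:*

*(a) $e^{-t}/2\le a_t(s)\le1$, $\ a_1(s)\ge1/e$, and $a_t(s+\delta)\le e^{t|\delta|}a_t(s)$;*

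*(b) if $|s|\le2$, then $\partial_ta_t(s)\ge-4a_t(s)$ and $|\partial_t\varphi_t(s)|\le4a_t(s)/t$.*

**Proof:** Let $\chi=1-\varphi'$. It takes values in $[0,1]$ and equals 1 outside $[-1,1]$. We have

$$a_t(s)=\int\chi(s+\eta)\,\tfrac t2e^{-t|\eta|}\,d\eta.$$

Every $s$ is within distance 1 of a half-line on which $\chi=1$. For $t=1$, an interval of length 2 has probability at most $1-1/e$. A shift by $\delta$ changes the density by a factor of at most $e^{t|\delta|}$. These three facts give (a).

For (b), let $J=\int|\eta|\,\chi(s+\eta)\frac t2e^{-t|\eta|}d\eta$. On $|\eta|>3$ we have $\chi(s+\eta)=1$, and the conditional mean of $|\eta|$ there is $3+1/t\le4$. Elsewhere $|\eta|\le3$. Thus $J\le4a_t(s)$.

Differentiating the density gives $\partial_ta_t=a_t/t-J\ge-4a_t$. Since $\mathbb EZ=0$,

$$\partial_t\varphi_t(s)=-t^{-2}\,\mathbb E[Z\varphi'(s+Z/t)]=t^{-2}\,\mathbb E[Z\chi(s+Z/t)],$$

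and this has absolute value at most $J/t$. ■

Given $\xi$ and $t$, write $s=V\xi$, $a_j=a_{j,t}(s_j)$, and $\rho_j=\varphi_{j,t}(s_j)-\xi_j$. For $0<\kappa\le1/5$, we call $\xi$ *$\kappa$-centered at $t$* if $|\rho_j|\le\kappa a_j/t$ for all $j$. A centered point has $\|\xi\|\le2$, and hence $\|s\|\le2$.

A *Newton step* from a $\kappa$-centered point replaces $\xi$ by $\xi+d$, where

$$(I-\operatorname{diag}(1-a_j)V)\,d=\rho+\zeta,\qquad|\zeta_j|\le\kappa a_j/(10t). \tag{8}$$

The vector $\zeta$ is the error allowed to the linear solver.

**Lemma 7.** *(a) A Newton step turns a $\kappa$-centered point into a $(\kappa/2)$-centered point.*

*(b) A point that is $(1/10)$-centered at $t$ is $(1/5)$-centered at $t'=t+1/50$.*

**Proof:** (a) Choose $j$ with $|d_j|=\|d\|$. By (8), $\|d\|\le(1-a_j)\|d\|+1.1\kappa a_j/t$. The factor $a_j$ cancels, so $\lambda=t\|d\|\le1.1\kappa\le0.22$.

Let $\delta=(Vd)_j$, now for arbitrary $j$. The new residual in component $j$ is

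$$\int_0^{\delta}\big(a_j-a_{j,t}(s_j+\eta)\big)\,d\eta-\zeta_j.$$

By Lemma 6(a), its absolute value is at most $(e^\lambda-1-\lambda+\kappa/10)a_j/t$. Since $e^\lambda-1-\lambda\le0.54\lambda^2\le0.14\kappa$, this is at most $0.24\kappa a_j/t$. The new value of $a_j$ is at least $e^{-0.22}a_j$, which proves (a).

(b) By Lemma 6(b), $a_{j,\tau}(s_j)\le e^{0.08}a_{j,t'}(s_j)$ for all $\tau\in[t,t']$. Integrating the bound on $\partial_t\varphi_t$, we find that the residual at $t'$ is at most

$$(0.1+0.08)\,e^{0.08}\,a_{j,t'}(s_j)/t\ \le\ 0.2\,a_{j,t'}(s_j)/t',$$

since $t'/t\le1.02$. ■

```
procedure solve-subproblem;
begin
  t := 1;  ξ := 0;
  repeat six times: replace ξ by the vector with entries φ_{j,1}((Vξ)_j);
  while t < 4 ln(4H) do
    take a Newton step with κ = 1/5, and set t := t + 1/50;
  take ⌈log₂ H⌉ more Newton steps, with κ = 1/5, 1/10, ...;
  return z + Δξ, clipped to [l, u];
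end;
```

**Figure 2. Solving the subproblem when there are no order constraints.**

**Lemma 8.** *The procedure in Figure 2 takes $O(\log H)$ Newton steps and ends with $\|\xi-\xi^*\|<1/2$.*

**Proof:** At $t=1$ the smoothed map contracts by the factor $1-1/e$. After six iterations the residual is at most $(1-1/e)^6<1/(5e)$, so $\xi$ is $(1/5)$-centered. By Lemma 7, the procedure ends with a $\kappa$-centered point, where $\kappa\le1/(4H)$ and $t\ge4\ln(4H)$.

Let $E=\|\xi-\xi^*\|$. Each $\varphi_j$ is 1-Lipschitz, and the right side of (7) increases with $|s|$. Therefore

$$E\le\kappa/t+\gamma E+e^{-t\gamma E}/t.$$

If $E\ge1/2$, then $\gamma\ge1/2$ gives $1/(2H)\le(\kappa+e^{-t/4})/t\le1/(2Ht)$. This is impossible because $t>1$. ■

We next account for the linear algebra. We use Theorem 2 of Ahmadinejad et al. [2019], run with the solver of Cohen et al. [2018].

**Property 1.** *Let $P\ge0$ be an $n\times n$ matrix with $m$ nonzeros and spectral radius below 1. Suppose that the 1-norm and the maximum norm of $(I-P)^{-1}$ are at most $C$. Given $b$ and $\delta$, a randomized algorithm finds $d$ with $\|b-(I-P)d\|_2\le\delta\|b\|_2$, with constant probability, in time $(n+m)\log^{O(1)}(nC/\delta)$.*

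Split $\operatorname{diag}(1-a_j)V$ into its positive and negative parts, $P^+-P^-$. Apply Property 1 to

$$P=\begin{pmatrix}P^+&P^-\\P^-&P^+\end{pmatrix},\qquad b=\begin{pmatrix}\rho\\-\rho\end{pmatrix},$$

and take half the difference of the two halves of the answer. Since $\|P\|\le\gamma$, we can use $C=2nH$. By Lemma 6(a), the accuracy $\delta=e^{-t}/(20\sqrt{2n})=(nH)^{-O(1)}$ ensures (8). We can check (8) directly, and we repeat the solve if it fails. Combining this with Theorem 1 and Lemma 8, we obtain the following theorem.

**Theorem 2.** *If $A=\emptyset$, the inexact scaling algorithm solves $O(\log H)$ linear systems per phase. In Case I, with $m$ nonzero constants $w_{jk}$, its expected running time is*

$$(n+m)\log^{O(1)}(nH)\,\log(U/\epsilon).$$

*In Cases II and III, its expected running time is $n\cdot\operatorname{poly}(D,\log(nH))\,\log(U/\epsilon)$.*

## 5. A LOWER BOUND ON THE NUMBER OF ROUNDS

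We now show that unknown signs force about $\sqrt D$ rounds per bit of accuracy, even if the $w_{jk}$ are known. The construction uses hidden directions that can be discovered only one at a time, an idea due to Nemirovski [1994].

Consider a randomized algorithm that uses at most $R$ rounds and queries at most $Q\ge R$ points in all. At each queried point we give it the entire vector $T(x)$. Put

$$\theta=\sqrt{2\ln(12Q^2)/D},$$

and suppose that $\theta\le1/2$.

Take $A=\emptyset$ and $[l,u]=[-U/2,U/2]$. Arrange the variables in layers $0,\dots,R$ of $D$ variables each. Draw independent uniform signs $s_{i,k}\in\{-1,1\}$, and let $\lambda_i=(U/2)(\gamma(1-\theta))^i$. Write $[x]_\lambda$ for $x$ clipped to $[-\lambda,\lambda]$. Define $T_{0,k}=\lambda_0s_{0,k}$, and for $i\ge1$ define

$$T_{i,k}(x)=\gamma s_{i,k}\max\Big\{0,\ \frac1D\sum_{p=1}^Ds_{i-1,p}\,[x_{i-1,p}]_{\lambda_{i-1}}-\theta\lambda_{i-1}\Big\}.$$

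Condition (2) holds with weights $\gamma/D$ on the preceding layer. The solution is $x^*_{i,k}=\lambda_is_{i,k}$.

We compare the true run with a *truncated run*, in which round $\nu$ reports zero for all layers $i\ge\nu$. In the truncated run, the answers of round $\nu$ depend only on the coins and on the signs of layers $0,\dots,\nu-1$. The queries of round $\nu$ are therefore independent of the signs of layers $\nu-1,\dots,R$.

Fix such a query and a layer $i\ge\nu$. By Hoeffding's inequality, the true value on that layer is nonzero with probability at most $e^{-D\theta^2/2}=1/(12Q^2)$. There are at most $QR\le Q^2$ such events, so the two runs agree with probability at least $11/12$.

The output of the truncated run is independent of $s_{R,1}$. If $\lambda_R>\epsilon$, it is within $\epsilon$ of $x^*$ with probability at most $1/2$. The true run then succeeds with probability at most $7/12$. Finally, $\gamma\ge1/2$ and $\theta\le1/2$ give $\lambda_R\ge(U/2)e^{-2R(1-\gamma+\theta)}$. We have proved the following theorem.

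**Theorem 3.** *Let $1/2\le\gamma<1$, $Q\ge R\ge1$, and $\theta=\sqrt{2\ln(12Q^2)/D}\le1/2$. Suppose that an algorithm uses $R$ rounds and $Q$ query points, and solves every instance of Case III with $A=\emptyset$ and $n=D(R+1)$ to accuracy $\epsilon$ with probability at least $2/3$. Then*

$$R\ \ge\ \frac{\ln(U/2\epsilon)}{2(1-\gamma+\theta)}.$$

*This holds even if the algorithm knows the $w_{jk}$.*

The lower bound is of order $\min\{H,\sqrt{D/\log Q}\}\,\ln(U/2\epsilon)$. The better of successive approximation and Theorem 1(c) uses order $\min\{H,\sqrt D\}\,\ln(U/2\epsilon)$ rounds. The two differ by a factor $O(\sqrt{\log Q})$. Comparing with Theorem 1(b), we see that the factor $\sqrt D$ is caused by the unknown signs and not by the unknown weights.

## 6. SPECIAL CASES

**Nonseparable Convex Functions on a Chain:**

Let $\Phi$ be twice continuously differentiable on $[l,u]^n$. Suppose that we know $\mu>0$ and symmetric bounds $c_{jk}$ such that

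$$-c_{jk}\le\frac{\partial^2\Phi}{\partial x_j\partial x_k}\le0\quad(k\ne j),\qquad\frac{\partial^2\Phi}{\partial x_j^2}\ge\mu+\sum_{k\ne j}c_{jk}. \tag{9}$$

Such a function is convex, and it need not be a sum of terms in one or two variables.

Let $B$ exceed all the diagonal second derivatives, and put $T(x)=x-\nabla\Phi(x)/B$. This map is nondecreasing in every variable. It satisfies (2) with $w_{jk}=c_{jk}/B$ for $k\neq j$, with $w_{jj}=1-(\mu+\sum_{k\ne j}c_{jk})/B$, and with $\gamma=1-\mu/B$. For the model of Lemma 3, the number $B$ cancels, and the subproblem becomes

$$\text{Minimize }\ \nabla\Phi(z)\cdot d+\frac\mu2\sum_jd_j^2+\frac12\sum_{j<k}c_{jk}(d_j-d_k)^2\quad\text{subject to }z+d\in K,\ \|d\|\le\frac r2. \tag{10}$$

This convex quadratic program has the dual network flow form studied by Ahuja, Hochbaum, and Orlin [2003]. Theorem 1(a) now gives the following result.

**Theorem 4.** *Suppose that $\Phi$ satisfies (9) with known $\mu$ and $c_{jk}$. Its minimizer subject to $l\le x_1\le\dots\le x_n\le u$, or to any constraints of the form (1b), can be found to within $\epsilon$ in every coordinate with $\lceil\log_2(U/2\epsilon)\rceil$ gradient evaluations and as many quadratic programs (10).*

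When all $c_{jk}$ are zero, this is the continuous counterpart of the evaluation bound of Ahuja and Orlin [2001]. The interactions allowed by (9) thus cost no additional gradient evaluations.

**Scalar Responses to Weighted Sums:**

Consider the system

$$x_j=f_j\Big(\sum_kg_{jk}x_k\Big),\qquad\sum_k|g_{jk}|\le\gamma, \tag{11}$$

where each $f_j$ is a 1-Lipschitz black box that need not be monotone. The rows may be dense, but the system reduces to Case III with $D=2$.

Let $\ell=\lceil\log_2n\rceil$ and $\beta=\gamma^{1/(\ell+1)}$. For each nonzero row $j$, build a complete binary tree of the least depth $\ell_j$ that has a leaf for each nonzero $g_{jk}$. That leaf has value $\operatorname{sign}(g_{jk})x_k$ and weight $|g_{jk}|$. Delete empty subtrees. Give each internal node the total weight below it, and a new variable equal to $\beta$ times the weighted mean of its children.

Write $\omega_j=\sum_k|g_{jk}|$. The argument of $f_j$ in (11) is then $\omega_j\beta^{-\ell_j}$ times the value of the root, and $\omega_j\beta^{-\ell_j}\le\beta$. The enlarged system therefore satisfies (2) with $\beta$ in place of $\gamma$, where $1/(1-\beta)\le(\ell+1)H$. If there are $m$ nonzero coefficients, it has $O(n+m)$ variables. Every coordinate of its fixed point is at most $H\max_j|f_j(0)|$ in absolute value. Theorems 1 and 2 yield our last result.

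**Theorem 5.** *Let $U=2H\max_j|f_j(0)|$ and $0<\epsilon<U/2$. System (11) can be solved to within $\epsilon$ in every coordinate with $O(\log(U/\epsilon))$ evaluations of each $f_j$, in expected time $(n+m)\log^{O(1)}(nH)\log(U/\epsilon)$.*
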